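# AN ENTROPY CRITERION FOR STRONG MIXING OF ALMOST EVERY NONLINEAR AUTOREGRESSIVE MODEL WITH A STATIONARY DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $X_i=\tau(X_{i-1})+\epsilon_i$ in $\mathbb R^d$ with an arbitrary fixed nondegenerate noise law $\nu$, which may have only two values. For almost every piecewise $C^2$ map $\tau$, in the sense of prevalence, we prove that an ergodic, aperiodic stationary solution with a marginal density $f$ is strongly mixing if and only if $X_0$ is not a function of $X_1$. When $\log|\det\tau'|$ is $f$-integrable, this condition reads $H(\nu)+\int\log|\det\tau'|\,f>0$, where $H$ is the Shannon entropy. No expansion, contraction or invertibility is assumed, and no mixing rate is claimed. We apply the result to wavelet density estimation and to perturbations of the skew tent map, and we show that it can fail for affine maps.

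**Keywords:** nonlinear autoregression, strong mixing, discrete noise, entropy, prevalence, wavelets.

## 1. Introduction

Nonparametric methods for time series are usually justified under a mixing assumption. Consider the model

$$X_i=\tau(X_{i-1})+\epsilon_i,\qquad i\ge1,\tag{1.1}$$

where the errors are iid with law $\nu$. Doosti, Islam, Chaubey and Góra [12] use wavelets to estimate the marginal density, $\tau$ and $\tau'$, with the aim of computing the entropy of a chaotic map from Pesin's formula. They allow non-Gaussian errors, and they assume that $X_i$ has a density and that the process is strongly mixing. We ask when the second assumption follows from the first.

If the errors have a density, strong mixing is obtained through irreducibility and absolute regularity; see Chan and Tong [8] and Doukhan [13]. This route is closed for discrete errors, since all transition laws are then singular with respect to a marginal density. Andrews [1] showed that linear models with Bernoulli errors need not be strongly mixing. Such examples motivated the weaker coefficients of Doukhan and Louhichi [14] and of Dedecker and Prieur [9], which restrict the test functions.

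The closest results for arbitrary test functions and finitely many maps are spectral gap theorems. Bourgain and Yehudayoff [4] and Boutonnet, Ioana and Salehi Golsefidy [5] treat elements of Lie groups with algebraic entries. DeWitt and Dolgopyat [10] and DeWitt, Dolgopyat and Zhang [11] treat volume preserving diffeomorphisms under conditions of expansion on average, which require dimension at least two.

We prove that, for each nondegenerate $\nu$ and almost every $\tau$, an ergodic solution with a density can fail to be strongly mixing for only two reasons: it is periodic, or its past is a function of its present. When the Pesin integral converges absolutely, the second reason is present exactly when that integral equals $-H(\nu)$. The map may have critical points and discontinuities, and the density may be merely measurable. The existence of the density is a hypothesis, and the exceptional set of maps may depend on $\nu$. We obtain no rate, so the summability conditions used in [12] are not verified here.

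The proof shows that orbits of a typical map form trees down to very small scales, and that one level of a random multiresolution series then produces cancellation at high frequencies. Several ideas are borrowed. The separate treatment of high frequencies is as in [4, 5]. The random level plays the role of the random signs of Bilu and Linial [2]. Removing near returns by local perturbations is in the spirit of Kaloshin and Hunt [18]. We also use Haagerup's argument on trees [16], decoupling by random selectors [3], and Broder's random ordering [7].

Section 2 contains preliminaries. In Section 3 we state the main theorems and reduce them to an operator estimate. That estimate is proved in Sections 4 and 5. Section 6 gives the applications.

## 2. Preliminaries

### 2.1. Stationary solutions and mixing

A *stationary solution* is a stationary sequence satisfying (1.1), with $X_0$ independent of the errors. Write $\mu$ for the law of $X_0$. The solution is a Markov chain, and its operator

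$$Pg(x)=\int g(\tau(x)+e)\,\nu(de)$$

is a contraction of every $L^p(\mu)$. It is *strongly mixing* if

$$\alpha(k)=\sup_{A,B}\big|\Pr\{X_0\in A,\ X_k\in B\}-\mu(A)\mu(B)\big|\to0 .$$

For a Markov chain this is also the coefficient between the whole past and the whole future [6].

A partition $S_0,\dots,S_{D-1}$ is *cyclic* if, almost surely, $X_0\in S_a$ implies $X_1\in S_{a+1\bmod D}$. The solution is *aperiodic* if there is no such partition with $D\ge2$. It is *strongly mixing up to a period* if, for some cyclic partition and every $a$, the chain $\{X_{Di}\}$ conditioned on $X_0\in S_a$ is strongly mixing. We put

$$H(\nu)=-\int\log\nu\{e\}\,\nu(de)\in[0,\infty].$$

We shall use two known results. The first is the matrix Khintchine inequality combined with symmetrization.

**Lemma 2.1** (Tropp [21, Theorem 4.1.1]) *Let $Z_k$ be finitely many independent random $M\times M$ matrices. If $\|\sum Z_kZ_k^*\|\le v^2$ and $\|\sum Z_k^*Z_k\|\le v^2$ surely, then*

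$$\mathbb E\Big\|\sum(Z_k-\mathbb EZ_k)\Big\|\le2v\sqrt{2\log(2M)}.$$

**Lemma 2.2** (Jacobs, de Leeuw and Glicksberg; see [19, Section 2.4]) *Let $P$ be a contraction of a Hilbert space. If $g$ is orthogonal to all eigenvectors with eigenvalues of modulus one, then $0$ is a weak limit point of $\{P^ng\}$.*

### 2.2. Multiresolution perturbation of a map

Let $\tau_0:\mathbb R^d\to\mathbb R^d$ be a Borel map which is $C^2$ on an open set $\Omega$ of full Lebesgue measure. Fix $s>2$, $\eta>0$, and a smooth function $\theta$ equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Let $\zeta_{j,k}$ be iid random vectors with a $C^1$ density supported in the unit ball. Define

$$\tau=\tau_0+V,\qquad V(x)=\eta\sum_{j\ge0}2^{-sj}\sum_{k\in\mathbb Z^d}\zeta_{j,k}\,\theta(2^jx-k).\tag{2.1}$$

The perturbation is as small as we wish and has as many derivatives as we wish. A property that holds for every $\tau_0$ and almost every $V$ holds for almost every map in the sense of Hunt, Sauer and Yorke [17].

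We call $2^{-j}(k+[-\frac12,\frac12)^d)$ the *cell* and $2^{-j}(k+[-1,1]^d)$ the *plateau* of the index $(j,k)$. On the plateau, changing $\zeta_{j,k}$ adds a constant to $\tau$. The whole level $j$ has supremum norm $O(2^{-sj})$ and $C^2$ norm $o(1)$.

Put $J=|\det\tau'|$ and $\Omega_\tau=\{x\in\Omega:J(x)>0\}$.

**Lemma 2.3** *Almost surely, $\Omega_\tau$ has full Lebesgue measure.*

*Proof.* For almost every $x\in\Omega$ the points $2^jx-k$ are dense in $\mathbb R^d$. Hence $d$ of the vectors $\nabla\theta(2^jx-k)$ are linearly independent. Given all the other coefficients, $\tau'(x)$ is an invertible affine function of these $d$ coefficient vectors. It therefore has a density, and $J(x)>0$ almost surely. Fubini's theorem finishes the proof. ■

We work on this event from now on. If $X$ has density $g$, then $\tau(X)$ has density

$$\mathcal Lg(y)=\sum_{x\in\Omega_\tau,\ \tau(x)=y}g(x)/J(x).$$

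## 3. Strong mixing of autoregressive models

The main results are the following.

**Theorem 3.4** *Fix $\tau_0$ as in Section 2.2 and a law $\nu$ which is not a point mass. For almost every $V$, every ergodic stationary solution of (1.1) with a marginal density satisfies exactly one of the following:*

*(i) $X_0$ is almost surely a function of $X_1$, and $\alpha(k)=1/4$ for all $k$;*

*(ii) the solution is strongly mixing up to a period.*

*In particular, an aperiodic such solution is strongly mixing if and only if $X_0$ is not a function of $X_1$.*

**Theorem 3.5** *In the setting of Theorem 3.4, let $f$ be the marginal density. If $\nu$ is not purely atomic, then (ii) holds. If $\int|\log J|\,f<\infty$, then*

$$H(\nu)+\int\log|\det\tau'(x)|\,f(x)\,dx\ge0,$$

*and (ii) holds if and only if the inequality is strict.*

Both theorems rest on an estimate for finitely many noise values. Let $E\subset\mathbb R^d$ be finite and $m\ge1$. A *segment* is a sequence $\pi=(x_0,\dots,x_{2m})$ in $\Omega_\tau$ with $x_i-\tau(x_{i-1})\in E$ for all $i$. Put $J(\pi)=J(x_0)\cdots J(x_{2m-1})$. A pair $p,q$ of nonnegative Borel functions of segments is *$\delta$-branching* if

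$$\sum_{x_0\text{ fixed}}p\le1,\qquad\sum_{x_{2m}\text{ fixed}}q\le1,\qquad\sum_{x_0,\dots,x_m\text{ fixed}}p\le\delta,\qquad\sum_{x_m,\dots,x_{2m}\text{ fixed}}q\le\delta.\tag{3.1}$$

Each sum runs over the segments with the indicated coordinates prescribed. In the application, $p$ and $q$ are forward and backward transition probabilities. Define an operator on $L^2(\mathbb R^d)$ by

$$Ag(x)=\sum_{\pi:\,x_0=x}w(\pi)J(\pi)^{1/2}g(x_{2m}),\qquad w=\sqrt{pq}.$$

Let $A_{\mathcal S}$ be the same sum restricted to a set $\mathcal S$ of segments. The Cauchy–Schwarz inequality and a change of variables give

$$\|A_{\mathcal S}g\|_2^2\le\int\sum_{\pi\in\mathcal S:\,x_{2m}=y}q(\pi)\,|g(y)|^2dy.\tag{3.2}$$

In particular $\|A\|\le1$.

**Proposition 3.6** *Fix a finite set $E$. For almost every $V$, the following holds for all $m$, all $\delta>0$ and all $\delta$-branching pairs. If $g_n\to0$ weakly in $L^2$ and $\sup_n|g_n|\in L^2$, then*

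$$\limsup_n\|Ag_n\|_2\le3\delta^{1/6}\sup_n\|g_n\|_2 .$$

We prove this in Sections 4 and 5, and first deduce the theorems.

Consider a stationary solution with density $f$. Given $X_1=y$, the pair $(\epsilon_1,X_0)$ has law $\nu(de)\sum_{x\in\Omega_\tau,\,\tau(x)=y-e}\frac{f(x)}{J(x)f(y)}\,\delta_x$. Hence

$$\kappa_i=\frac{\nu\{\epsilon_i\}\,f(X_{i-1})}{J(X_{i-1})\,f(X_i)}\tag{3.3}$$

is the conditional probability, given $X_i$, of the predecessor that actually occurred. Thus $\kappa_i\le1$, and $\kappa_1=1$ almost surely if and only if $X_0$ is a function of $X_1$. Define

$$\alpha^*(k)=\sup\ \limsup_n\|P^kg_n\|_{L^1(\mu)},$$

where the supremum is over complex sequences with $|g_n|\le1$ and $g_n\to0$ weakly in $L^2(\mu)$. This quantity is nonincreasing in $k$.

**Lemma 3.7** *For almost every $V$, every stationary solution with a density satisfies, for all $m$ and $\delta>0$,*

$$\alpha^*(2m)\le3\delta^{1/6}+\Pr\Big\{\prod_{i=1}^m\nu\{\epsilon_i\}\ge\delta\Big\}+\Pr\Big\{\prod_{i=1}^m\kappa_i\ge\delta\Big\}.$$

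*Proof.* Let $\nu_1,\dots,\nu_{2m}$ be the empirical laws of independent samples of size $N$ from $\nu$, and let $E$ be the set of sampled values. The set of pairs ($V$, samples) for which Proposition 3.6 fails is analytic, since the weights and functions witnessing a failure range over Polish spaces. So Fubini's theorem applies. For almost every $V$ and all $m,N$, the proposition holds for almost all samples. Fix such a $V$ and a solution.

Given the samples, let $Q$ be the law of the chain with $X_0\sim\mu$ and $\epsilon_i\sim\nu_i$. The average of $Q$ over the samples is the stationary law. Under $Q$, $X_i$ has density $f_i=\nu_i*\mathcal Lf_{i-1}$, where $f_0=f$. For a segment put

$$p_i=\nu_i\{x_i-\tau(x_{i-1})\},\qquad q_i=\frac{p_i\,f_{i-1}(x_{i-1})}{J(x_{i-1})\,f_i(x_i)},$$

with $q_i=0$ unless $0<f_i(x_i)<\infty$. The sum of $p_i$ over $x_i$ and the sum of $q_i$ over $x_{i-1}$ are at most one.

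Call a segment *heavy* if $p_1\cdots p_m>\delta$ or $q_{m+1}\cdots q_{2m}>\delta$. Set $p=q=0$ on heavy segments, and $p=\prod p_i$, $q=\prod q_i$ on the others. This pair is $\delta$-branching, and

$$\mathbb E_Q\big[h(X_0)g(X_{2m});\ \text{not heavy}\big]=\int\sqrt f\,h\;A\big(\sqrt{f_{2m}}\,g\big)\,dx .$$

Take $g_n$ as in the definition of $\alpha^*$, equal to zero where $f=0$, and any $|h_n|\le1$. Then $\sqrt{f_{2m}}\,g_n\to0$ weakly in $L^2(\mathbb R^d)$. By Proposition 3.6 and Fatou's lemma,

$$\limsup_n\big|\mathbb E\,h_n(X_0)g_n(X_{2m})\big|\le3\delta^{1/6}+\mathbb E\,Q(\text{heavy}).$$

Now let $N\to\infty$. We have

$$\|f_i-f\|_1\le\|f_{i-1}-f\|_1+\|(\nu_i-\nu)*\mathcal Lf\|_1 ,$$

so $\mathbb E\|f_i-f\|_1\to0$ by the law of large numbers in $L^1$. Under the joint law of the samples and the chain, $f(X_i)/f_i(X_i)\to1$ and $p_i-\nu\{\epsilon_i\}\to0$ in probability. Therefore $q_i-\kappa_i\to0$ in probability, and the bound follows by stationarity. ■

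*Proof of Theorem 3.4.* If $X_0$ is a function of $X_1$, it is a function of every $X_k$. Since $\mu$ has no atoms, $\alpha(k)=1/4$. The same holds on each cyclic class, so (ii) fails.

Otherwise $\Pr\{\kappa_1<1\}>0$, and $\kappa_1\cdots\kappa_m\to0$ almost surely by ergodicity. The largest atom of $\nu$ has mass less than one. Lemma 3.7 therefore gives $\alpha^*(k)\to0$.

If $Pg=zg$ with $|z|=1$, then $g(X_1)=zg(X_0)$ almost surely. By ergodicity these eigenvalues are simple, they form a group, and their eigenfunctions have constant modulus. If the group were infinite, an orthonormal sequence of eigenfunctions would give $\alpha^*(k)=1$ for all $k$. So it is cyclic of some order $D$. The level sets of an eigenfunction for $e^{2\pi i/D}$ form a cyclic partition, and the eigenfunctions span the functions that are constant on its classes.

Let $\mathcal B$ be the set of functions with $|g|\le1$ and mean zero on each class, and take $g\in\mathcal B$. By Lemma 2.2, $P^{n_i}g\to0$ weakly along some $n_i\to\infty$. Fix $k$ and pass to a subsequence on which $P^{n_i-k}g$ has a weak limit $g'$. Then $P^kg'=0$, so

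$$\lim_n\|P^ng\|_1=\lim_i\|P^k(P^{n_i-k}g-g')\|_1\le2\alpha^*(k).$$

Hence $\|P^ng\|_1\to0$. Finally, take any $g_n\in\mathcal B$. Along any subsequence with a weak limit $g$, which lies in $\mathcal B$,

$$\limsup\|P^ng_n\|_1\le\limsup\|P^k(g_n-g)\|_1\le2\alpha^*(k).$$

Thus $\sup_{g\in\mathcal B}\|P^ng\|_1\to0$, which gives (ii). ■

*Proof of Theorem 3.5.* If $\nu$ is not purely atomic, then $\kappa_1=0$ with positive probability, so (ii) holds; also $H(\nu)=\infty$. Otherwise (3.3) gives

$$-\log\kappa_1=-\log\nu\{\epsilon_1\}+\log J(X_0)+Y,\qquad Y=\log f(X_1)-\log f(X_0).$$

Here $Y$ is a difference of two identically distributed variables. By truncation, if either $Y^+$ or $Y^-$ is integrable, then $Y$ is integrable with mean zero.

If $H(\nu)<\infty$, then $Y^-$ is integrable. So $\mathbb E(-\log\kappa_1)=H(\nu)+\int f\log J$, which proves the claim. If $H(\nu)=\infty$, then (i) is impossible: $\kappa_1=1$ would make $Y^+$ integrable and force $H(\nu)<\infty$. ■

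## 4. The graph of orbits

### 4.1. Near returns

Let $K$ be compact. We call $\tau$ *$(K,L)$-regular* if the $1/L$-neighbourhood of $K$ lies in $\Omega$ and $\|\tau'\|$, $\|(\tau')^{-1}\|$, $\|\tau''\|\le L$ there. Let $\Gamma\subset\mathbb R^d$ be a finite symmetric set containing $0$.

We regard a point $u\in K$ as an *edge* from $u$ to $\tau(u)$. With sign $+$ it is entered at $u$ and left at $\tau(u)$. With sign $-$ it is crossed in the opposite direction. A *chain* of length $t$ is a sequence of signed edges $u_0,\dots,u_t$ such that the entry point of $u_{i+1}$ is the exit point of $u_i$ plus a *shift* from $\Gamma$. It is *reduced* if no edge is followed at once by the same edge with the opposite sign.

For a regular map, the inverse function theorem gives the following facts. The constant $C$ depends on $K,L,\Gamma$, and the facts remain true on a slightly larger compact set.

**(C1)** At most $C^{t+1}$ chains of length $t$ start at a given point. Transporting a set along all such chains multiplies its Lebesgue measure by at most $C^{t+1}$.

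**(C2)** Consecutive edges with opposite signs either coincide or are at least $1/C$ apart. Indeed, either the edges or their images differ by an element of $\Gamma$, and $\tau$ is locally bi-Lipschitz.

**(C3)** Suppose $\|U\|_{C^2}\le1/C$ and $\|U\|_\infty\le C^{-t-2}$. Keep the signs, the shifts, and either the first edge or the entry point of a chain fixed. Then the chain has a unique nearby continuation for $\tau+U$, and its edges move by at most $C^{t+1}\|U\|_\infty$. By (C2), reduced chains stay reduced.

An *$r$-loop* is a reduced chain with $t\ge1$ and $|u_t-u_0|\le r$. Let $B(\tau,K,n,r)$ be the set of $x$ for which some chain of length at most $n$, entered in $x+\Gamma$, ends with the first edge of an $r$-loop of length at most $n$. Fix $b$ with $(3/2)^b\ge2s+3$.

**Lemma 4.8** *Fix $K,L,\Gamma$. Almost surely, if $\tau$ is $(K,L)$-regular, then for all large $n$*

$$\operatorname{Leb}B\big(\tau,K,n,\exp(-n^{b+2})\big)\le e^{-n^2/2}.$$

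*Proof.* Put $r(t)=\exp(-n^2t^b)$. An $r(n)$-loop of length at most $n$ contains a shortest subchain which is an $r(t)$-loop, where $t$ is its own length. Call such a loop *minimal*. It satisfies $|u_i-u_{i'}|>r(|i-i'|)$ whenever $0<|i-i'|<t$.

Fix $u\in K$, $t\le n$, the signs and the shifts. We claim that the probability that $\tau$ is regular and has a minimal loop with these data and $u_0=u$ is at most $C^ne^{-n^2}$.

Let $t=1$. For large $n$, (C2) shows that the two signs are equal. Then $\tau(u)-u$ is within $Cr(1)$ of $\Gamma$. Because of level $0$ in (2.1), $\tau(u)$ has a bounded density, and the claim follows.

Let $t\ge2$, and put $i=\lfloor t/2\rfloor$ and $R=r(\lceil t/2\rceil)$. The edge $u_i$ is more than $R$ away from all other edges of the loop. Since $\lceil t/2\rceil\le2t/3$, we have $r(t)\le R^{2s+3}$. Choose $j$ with $R^2/2<2^{-j}\le R^2$. There are at most $CR^{-2d}$ choices for the cell $(j,k)$ containing $u_i$. Fix one, and condition on all coefficients except $\zeta=\zeta_{j,k}$.

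By (C3), a loop present for one value of $\zeta$ continues as a chain to all values, and its edges move by $o(2^{-j})$. By (C1), there are at most $C^n$ such families of chains. In each family, $u_i$ stays on the plateau and the other edges stay outside the support of the bump. The steps after $u_i$ are locally bi-Lipschitz, so

$$|u_t(\zeta)-u_t(\zeta')|\ge C^{-n}2^{-sj}|\zeta-\zeta'| .$$

The event $|u_t-u|\le r(t)$ thus has conditional probability at most $(C^nR^{-2s}r(t))^d$. Summing over families and cells gives $C^nR^d\le C^ne^{-n^2}$, as claimed.

Now integrate over $u$, sum over the data, and use (C1). The expected measure of $B$ on the event of regularity is at most $C^ne^{-n^2}$. Markov's inequality and the Borel–Cantelli lemma finish the proof. ■

### 4.2. Reduction to countably many operators

Long sums of noise values may be extremely small, and $V$ has no influence on them. To avoid such sums we group points into classes of bounded size.

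Choose a finite subset $\Phi$ of the group generated by $E$ and an integer $M$. Choose a dyadic grid whose cubes have diameter less than every nonzero distance in $\Phi\cup(\Phi+E)$, and order the cubes that meet $\{|x|\le M\}+\Phi$. For $|x|\le M$, let $c(x)$ be the point of $x+\Phi$ lying in the earliest cube. Write $x\sim y$ if $x=y$ or $c(x)=c(y)$.

This construction gives countably many equivalence relations. For each of them, $x\sim y$ implies $x-y\in\Gamma:=\Phi-\Phi$. If the order is uniformly random, $e\in E$, and $|x|,|x+e|\le M$, then

$$\Pr\{x\sim x+e\}=\frac{|\Phi\cap(\Phi+e)|}{|\Phi\cup(\Phi+e)|}.\tag{4.1}$$

Taking for $\Phi$ a large box in the group makes this ratio as close to one as we wish.

For each $m$, fix a countable family $\mathcal W$ of nonnegative $C^1$ functions with compact support on $(\mathbb R^d)^{2m+1}$. We choose it so that each nonnegative continuous function with compact support is a uniform limit of members supported inside its support.

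A *frame* consists of integers $m,L$, a rational $\delta\in(0,1/4)$, a finite union $K$ of closed rational balls, one of the relations $\sim$, and functions $p,q$ with $\sqrt p,\sqrt q\in\mathcal W$. There are countably many frames. A map $\tau$ *fits* the frame if:

**(F1)** it is $(K,L)$-regular;

**(F2)** the restrictions of $p,q$ to its segments satisfy (3.1);

**(F3)** each of its segments within distance $1/L$ of the support of $pq$ has all its points in $K$ and satisfies $\tau(x_{i-1})\sim x_i$ for all $i$.

It *fits stably* if $\tau+U$ fits whenever $\|U\|_{C^2}$ is small enough. From now on $\lambda=2\sqrt\delta$.

**Lemma 4.9** *Suppose that, for every frame which $\tau$ fits stably and every uniformly bounded weakly null sequence $g_n$ in $L^2$,*

$$\limsup_n\|Ag_n\|_2\le\sqrt3\,\lambda^{1/3}\sup_n\|g_n\|_2 .\tag{4.2}$$

*Then the conclusion of Proposition 3.6 holds for $\tau$.*

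*Proof.* Since $\|A\|\le1$, we may assume that $\delta<1/4$ is rational and, by truncation, that $g^*=\sup|g_n|$ is bounded with bounded support. With $g=g^*$, the right side of (3.2) is a finite measure $\mathfrak m(\mathcal S)$ on segments, and $\|A_{\mathcal S}g_n\|_2^2\le\mathfrak m(\mathcal S)$.

By (4.1), we can choose $\sim$ so that $\tau(x_{i-1})\sim x_i$ for all $i$ outside a set of arbitrarily small $\mathfrak m$-measure. By Lusin's theorem there is a compact set $\mathcal C$ of such segments, with $\mathfrak m(\mathcal C^c)$ still small, on which $p,q$ are continuous. The function $c(x)-x$ is locally constant off a null set, so we may require it to be defined and locally constant at all points $\tau(x_{i-1})$ and $x_i$ of these segments. Then the relations $\tau(x_{i-1})\sim x_i$ persist for nearby segments of nearby maps.

Extend $p|_{\mathcal C}$ and $q|_{\mathcal C}$ to nonnegative continuous functions. Multiply them by cutoffs equal to one on $\mathcal C$ whose supports shrink to $\mathcal C$. For the resulting operators $\tilde A$, dominated convergence gives $\sup_n\|(\tilde A-A_{\mathcal C})g_n\|_2\to0$.

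Near $\mathcal C$, distinct segments with a common first or last point are a fixed distance apart. By compactness, the new weights therefore satisfy (3.1) up to a factor $9/8$, for all maps close to $\tau$, once their supports are small enough. Approximate their square roots by members of $\mathcal W$, and divide both weights by $5/4$. With suitable $K$ and $L$ we obtain a frame which $\tau$ fits stably. Since $\frac54\sqrt3\,2^{1/3}<3$, the lemma follows from (4.2). ■

### 4.3. An estimate on trees

Let $\tau$ fit a frame. Its *graph* has the classes $[x]$ as vertices, and each $u\in K$ is an edge from $[u]$ to $[\tau(u)]$. Degrees are bounded, paths are chains, and paths without backtracking are reduced chains. A segment with $w\ne0$ is a directed path with edges $x_0,\dots,x_{2m-1}$.

A cycle, or two close edges, produces a loop. So for $n\ge5$:

$$\begin{gathered}\text{if }x\notin B(\tau,K,n,r),\text{ the ball of radius }2n/5\text{ about }[x]\text{ is a tree,}\\ \text{and its edges are more than }r\text{ apart in }\mathbb R^d.\end{gathered}\tag{4.3}$$

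**Lemma 4.10** *Consider a subtree of the graph. For points $x,y$ in its vertices, let $\mathsf A(x,y)$ be the sum of $w(\pi)$ over the segments from $x$ to $y$ in the subtree. Then $\|\mathsf A\|_{\ell^2\to\ell^2}\le\lambda$.*

*Proof.* Choose a root. A path without backtracking first approaches the root and then moves away from it.

If the edge $x_m$ points towards the root, so do all earlier edges, and $x_0$ determines $x_0,\dots,x_m$. By (3.1), the sum over these segments satisfies

$$\sum w\,|h(x_0)g(x_{2m})|\le\Big(\sum p\,|h(x_0)|^2\Big)^{1/2}\Big(\sum q\,|g(x_{2m})|^2\Big)^{1/2}\le\sqrt\delta\,\|h\|\,\|g\|.$$

For the other segments, $x_{2m}$ determines $x_m,\dots,x_{2m}$, and the same bound holds. ■

## 5. The estimate at high frequencies

Fix a frame. Constants $C$ may depend on it. The operator $A$ involves only values on $K$, so we place $K$ inside a large cube and regard the cube as a torus. In this section $j$ runs over the powers of two. Let $\Pi_j$ be the projection on the Fourier modes with $2^{2sj}\le|\xi|\le2^{4sj+1}$. The logarithm of its rank is $O(j)$.

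**Lemma 5.11** *Almost surely, if $\tau$ fits the frame stably, then*

$$\limsup_{j\to\infty}\ \sup\big\{\|Ah\|_2:\ \Pi_jh=h,\ \|h\|_2=1,\ \|h\|_\infty\le j\big\}\le\lambda^{1/3}.$$

*Proof.* Put $\ell=\lfloor j^{1/(b+3)}\rfloor$ and $n=100m\ell$. Then $\log j=o(\ell)$ and $n^{b+2}=o(j)$.

Condition on all levels of (2.1) except level $j$. Write $\zeta=(\zeta_k)$ for the coefficients of that level and $\tau_\zeta$ for the map. Assume that $\tau_\zeta$ fits the frame for every $\zeta$. This event depends only on the other levels, and it holds for all large $j$ if $\tau$ fits stably.

Let $G$ be the set of points which lie outside $B(\tau_\zeta,K,n,2^{-j/2})$ for every $\zeta$, and let $W=(A^*A)^{3\ell}$. We show that for large $j$

$$\mathbb E_\zeta\|\Pi_j1_GW\Pi_j\|\le j^2\lambda^{2\ell}.\tag{5.1}$$

*Step 1. Expansion in walks.* We have

$$Wg(x)=\sum_\omega w(\omega)J(\omega)^{1/2}g(z_{6\ell}).$$

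A *walk* $\omega$ consists of $6\ell$ segments, crossed alternately backwards and forwards, with successive endpoints $z_0=x,z_1,\dots,z_{6\ell}$. Here $w(\omega)$ is the product of their weights, and $J(\omega)$ is the product of $J(u)^{\pm1}$ over the signed edges. Let $W_{a,a'}$ be the product of the factors number $a+1,\dots,a'$ of $W$. Its norm is at most one.

A walk with nonzero weight for one $\zeta$ continues to all $\zeta$, and its points move by at most $C^\ell2^{-sj}=o(2^{-j})$. By (F3) it remains a path in the graph. We regard all its continuations as one walk.

If $x\in G$, then by (4.3) the walk lies in a tree, and two of its edges coincide either for all $\zeta$ or for none. Cancelling backtracks leaves the geodesic $\gamma$ from $[z_0]$ to $[z_{6\ell}]$. Both $z_{6\ell}$ and $J(\omega)$ can be computed along $\gamma$.

For operators that preserve positivity, write $T\preceq T'$ if $Tg\le T'g$ for all $g\ge0$. This order is preserved by products and adjoints, and it implies $\|T\|\le\|T'\|$.

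*Step 2. Walks whose middle third avoids $\gamma$.* Suppose that the segments number $2\ell+1,\dots,4\ell$ use no edge of $\gamma$. They then stay in a branch attached to one vertex of $\gamma$, and the walk visits this vertex in both its first and its last third. So there are $a\le2\ell$ and $a'\ge4\ell$ for which $[z_a]$ and $[z_{a'}]$ are at distance at most $4m$.

By Lemma 4.10, the total weight of the pieces joining given $z_a$ and $z_{a'}$ is at most $\lambda^{a'-a}\le\lambda^{2\ell}$. Let $R$ be the bounded operator that sums, with factor $J^{1/2}$, over all paths with at most $4m$ edges and all points of their terminal classes. The part of $1_GW$ given by these walks is

$$\preceq\ \lambda^{2\ell}\sum_{a,a'}W_{0,a}\,R\,W_{a',6\ell}.$$

Its norm is at most $C\ell^2\lambda^{2\ell}$.

*Step 3. Decoupling.* In each remaining walk, mark the first edge $u$ of the middle third that belongs to $\gamma$. There are $4m\ell$ possible positions for the mark. Fix one, lying in segment number $a$, and let $W'$ be the corresponding part of $1_GW$.

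Let $k(\omega)$ be the index of the level $j$ cell containing $u$ when $\zeta=0$. Let $\mathcal N(\omega)$ be the set of all other level $j$ indices whose bumps come within $2^{-j}$ of an edge of $\omega$ when $\zeta=0$. Then $|\mathcal N(\omega)|\le C\ell$, and $\omega$ depends on $\zeta$ only through the indices in $\{k(\omega)\}\cup\mathcal N(\omega)$.

Choose a random set $\Sigma$ of indices, including each one independently with probability $1/\ell$. For $k\in\Sigma$, let $W_k$ be the sum of the terms of $W'$ with $k(\omega)=k$ and $\mathcal N(\omega)\cap\Sigma=\emptyset$, each multiplied by

$$\ell\,(1-1/\ell)^{-|\mathcal N(\omega)|}\le C\ell .$$

Then $W'=\mathbb E_\Sigma\sum_{k\in\Sigma}W_k$. Fix $\Sigma$ and the coefficients outside $\Sigma$. Now $W_k$ depends only on $\zeta_k$, so these operators are independent.

*Step 4. The fluctuation.* Let $I_k$ be the set of points of $K$ on the plateau of $(j,k)$ that lie within graph distance $12m\ell$ of $G$. These sets have bounded overlap. Splitting each walk at the point $u$ gives

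$$W_k\preceq C\ell\;U\,1_{I_k}U',\qquad U=W_{0,a-1}T_1,\quad U'=T_2W_{a,6\ell}.$$

Here $T_1$ and $T_2$ sum, with factor $J^{1/2}$ only, over the possible parts of segment $a$ before and after the point $u$. They are bounded, and so are the corresponding matrices on trees.

A walk contributing to $1_{I_k}U'U'^*1_{I_k}$ joins two points $u,u'$ of the same plateau. Both are edges of one of the trees in (4.3), so $u=u'$ and the Jacobian is one. This operator is therefore a multiplication. Since $6\ell-a\ge2\ell$, Lemma 4.10 bounds the multiplier by $C\lambda^{4\ell}1_{I_k}$. Since $a-1\ge2\ell$, the same holds for $1_{I_k}U^*U1_{I_k}$. Consequently, for every $\zeta$,

$$\sum_kW_kW_k^*\preceq C\ell^2\lambda^{4\ell}\,UU^*,\qquad\sum_kW_k^*W_k\preceq C\ell^2\lambda^{4\ell}\,U'^*U' .$$

Lemma 2.1, applied to $\Pi_jW_k\Pi_j$, gives

$$\mathbb E\Big\|\Pi_j\sum_k(W_k-\mathbb EW_k)\Pi_j\Big\|\le C\sqrt j\,\ell\,\lambda^{2\ell}.\tag{5.2}$$

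*Step 5. The mean.* If $\Pi_jg=g$, then $g=\operatorname{div}F$ with $\|F\|_2\le C2^{-2sj}\|g\|_2$.

Fix a walk of $W_k$ and put $v=\eta2^{-sj}\zeta_k$. The edge $u$ stays on the plateau, and all edges different from $u$ stay outside the support of this bump. The geodesic crosses $u$ exactly once. Hence the endpoint $y(v)=z_{6\ell}$ is obtained from $\pm v$ by at most $C\ell$ translations and local branches of $\tau^{\pm1}$, all independent of $v$.

It follows that $y'(v)$, its inverse and $y''(v)$ are bounded by $C^\ell$. The amplitude $w(\omega)J(\omega)^{1/2}$ and its first derivatives in $v$ obey the same bound. Use the identity

$$g(y(v))=\operatorname{tr}\big[(F\circ y)'(v)\,y'(v)^{-1}\big]$$

and integrate by parts against the $C^1$ density of $\zeta_k$. This gives

$$\big|\mathbb E_{\zeta_k}\,w(\omega)J(\omega)^{1/2}g(z_{6\ell})\big|\le C^\ell2^{sj}\int_{|\zeta_k|\le1}|F(z_{6\ell})|\,d\zeta_k .$$

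Sum this over the walks and over $k$. For a fixed value of the integration variable, all the walks on the right belong to a single map, namely the one in which every coefficient in $\Sigma$ takes that value. By (C1) their sum has $L^2$ norm at most $C^\ell\|F\|_2$. Thus

$$\Big\|\sum_k\mathbb EW_k\,\Pi_j\Big\|\le C^\ell2^{-sj}\le\lambda^{2\ell}\tag{5.3}$$

for large $j$. Average (5.2) and (5.3) over the conditioning of Step 3, sum over the positions of the mark, and add Step 2. This proves (5.1).

*Step 6. Conclusion.* Since $\sum1/j<\infty$ over the powers of two, (5.1) and the Borel–Cantelli lemma show that, almost surely on the event of stable fit, $\|\Pi_j1_GW\Pi_j\|\le j^3\lambda^{2\ell}$ for all large $j$.

Let $K'$ be the closed $1/(2L)$-neighbourhood of $K$. By (C3), $G^c\subset B(\tau,K',n,2^{1-j/2})$. Since $n^{b+2}=o(j)$, Lemma 4.8 gives $\operatorname{Leb}G^c\le e^{-n^2/2}$ for large $j$. For $h$ as in the statement, the spectral theorem and Jensen's inequality now give

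$$\|Ah\|_2^{6\ell}\le\langle Wh,h\rangle\le j^3\lambda^{2\ell}+j\,e^{-n^2/4}.$$

Taking the root of order $6\ell$ proves the lemma. ■

*Proof of Proposition 3.6.* Almost surely, Lemma 5.11 holds for all frames at once. By Lemma 4.9 it remains to check (4.2).

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\Psi_j$ be the Fourier multiplier $\psi(2^{-2sj}|\xi|)$, and put $\Delta_j=\Psi_{2j}-\Psi_j$. The $\Delta_j$ are uniformly bounded on $L^\infty$, they satisfy $\Pi_j\Delta_j=\Delta_j$, and $\sum_j\|\Delta_jg\|_2^2\le\|g\|_2^2$.

For each $j$ and $n$, either Lemma 5.11 applies to the normalized function $\Delta_jg_n$, or $\|\Delta_jg_n\|_2\le C/j$. So, uniformly in $n$,

$$\|A\Delta_jg_n\|_2^2\le(\lambda^{2/3}+o(1))\|\Delta_jg_n\|_2^2+Cj^{-2}.$$

The weights are $C^1$ and $\tau$ is regular, so $A^*A$ is bounded on the Sobolev space $H^1$. For $j'\ge4j$ this gives

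$$|\langle A\Delta_jg_n,A\Delta_{j'}g_n\rangle|\le C\|\Delta_jg_n\|_{H^1}\|\Delta_{j'}g_n\|_{H^{-1}}\le C2^{-sj'}.$$

The products of neighbouring bands are bounded by the Cauchy–Schwarz inequality. As $j_0\to\infty$ we obtain, uniformly in $n$,

$$\|A(g_n-\Psi_{j_0}g_n)\|_2^2\le3\lambda^{2/3}\|g_n\|_2^2+o(1).$$

For fixed $j_0$ the operator $\Psi_{j_0}$ has finite rank, so $\|\Psi_{j_0}g_n\|_2\to0$. This proves (4.2). ■

## 6. Applications to wavelet estimation and dynamical systems

Although Theorem 3.4 gives no rate, it is enough for consistency of the linear wavelet estimator under the same conditions on the resolution level as for independent data. Let $\phi$ be a bounded, compactly supported scaling function of an orthonormal multiresolution analysis. As in [12], put

$$\hat f=\sum_k\Big(\frac1n\sum_{i=1}^n\phi_{j_0,k}(X_i)\Big)\phi_{j_0,k},\qquad\phi_{j_0,k}(x)=2^{j_0/2}\phi(2^{j_0}x-k).$$

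**Theorem 6.12** *Let $\{X_i\}$ be a real, stationary, strongly mixing Markov chain with a compactly supported density $f$. If $j_0\to\infty$ and $2^{j_0}/n\to0$, then $\|\hat f-f\|_1\to0$ almost surely.*

*Proof.* The projections $\mathbb E\hat f$ converge to $f$ in $L^1$. Moreover,

$$\|\hat f-\mathbb E\hat f\|_1\le C\max_h\frac1n\sum_{i=1}^n\big(h(X_i)-\mathbb Eh(X_0)\big),$$

where $h$ runs over the $e^{o(n)}$ uniformly bounded functions $\sum_k\pm\phi(2^{j_0}x-k)$, with $k$ restricted to translates meeting the support of $f$. It suffices to treat $e^{o(n)}$ functions with $|h|\le1$ and mean zero.

Fix $t\in(0,1)$, then a small $\beta>0$, and then $k$ with $8\alpha(k)\le\beta^3$. Put $Tg=P^kg-\int g\,d\mu$. For real $|g|\le1$ we have $\|Tg\|_2^2\le8\alpha(k)$.

Take a maximal disjoint family of sets $A_i$ with $\|T1_{A_i}\|_2^2>\beta^2\mu(A_i)$, and let $S$ be the complement of their union. Applying $T$ to $\sum\pm1_{A_i}$ with random signs shows that $\mu(S^c)\le\beta$. For $A\subset S$, maximality and Hölder's inequality give

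$$\|T1_A\|_p\le\sqrt{2\beta}\,\mu(A)^{1/p},\qquad p=4/3\text{ and }p=4 .$$

By the Marcinkiewicz theorem for restricted types, $\|T(1_Sg)\|_2\le C\sqrt\beta\,\|g\|_2$.

Let $M=e^{th}(1_S+\beta1_{S^c})$. Then $\|\sqrt M\,P^k\sqrt M\|\le1+t^2+C\sqrt\beta$, and hence

$$\mathbb E\prod_{i=1}^NM(X_{ki})\le(1+t^2+C\sqrt\beta)^N .$$

Consider the event that $\sum_{i\le N}h(X_{ki})>3tN$ while at most $2\beta N$ of these points lie outside $S$. For small $\beta$ its probability is at most

$$\beta^{-2\beta N}e^{-3t^2N}(1+t^2+C\sqrt\beta)^N\le e^{-t^2N}.$$

By the ergodic theorem the condition on the visits holds eventually, and it does not involve $h$. Apply a union bound and the Borel–Cantelli lemma in each residue class modulo $k$. The upper limit of the maximum is then at most $3t$ almost surely, and $t$ is arbitrary. ■

The next result shows that an exceptional set of maps is unavoidable.

**Proposition 6.13** *Let $d=1$ and let $\nu$ have finite support. Consider a stationary solution with a density, and suppose that on its range $\tau$ consists of finitely many affine pieces with nonzero slopes. Then the solution is not strongly mixing, even up to a period.*

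*Proof.* Let $\mathsf G$ be the multiplicative group generated by the slopes, and fix $k$. Then $X_k=\Lambda X_0+c$, where $(\Lambda,c)$ takes finitely many values and $\Lambda\in\mathsf G$. Choose a finite nonempty $\Phi\subset\mathsf G$ with $|\Lambda\Phi\,\triangle\,\Phi|\le|\Phi|/4$ for all these $\Lambda$, and put

$$g(x)=|\Phi|^{-1/2}\sum_{\gamma\in\Phi}e^{i\xi\gamma x}.$$

By simultaneous approximation, let $\xi\to\infty$ in such a way that $e^{i\xi\gamma c}\to1$ for all $\gamma$ and $c$. The Riemann–Lebesgue lemma, applied on each event where $(\Lambda,c)$ is constant, gives

$$\mathbb Eg(X_0)\to0,\qquad\mathbb E|g(X_0)|^2\to1,\qquad\limsup\mathbb E|g(X_k)-g(X_0)|^2\le\tfrac14 .$$

So the covariance of $g(X_0)$ and $g(X_k)$ has modulus at least $\frac12-o(1)$.

Also, $\mathbb E|g(X_0)|^4$ tends to $|\Phi|^{-2}$ times the number of solutions of $\gamma_1+\gamma_2=\gamma_3+\gamma_4$ in $\Phi$. In a finitely generated multiplicative group, this equation has finitely many solutions up to scaling in which no proper subsum vanishes [15]. The other solutions number at most $3|\Phi|^2$. So the limit is bounded in terms of $\mathsf G$ only.

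Davydov's inequality $|\operatorname{Cov}|\le C\alpha(k)^{1/2}\|g\|_4^2$ (see [13]) now shows that $\inf_k\alpha(k)>0$. The same proof applies on a cyclic class. ■

**Example 6.14** Let $\tau_0(x)=x/\sqrt2$ and $\epsilon_i=\pm1$ with equal probabilities. The stationary law is that of a sum of two independent uniform variables. The solution is ergodic and aperiodic, and the quantity in Theorem 3.5 equals $\frac12\log2>0$. By Proposition 6.13 it is not strongly mixing. So "almost every" cannot be replaced by "every".

For small $\eta$, the perturbed map (2.1) is a contraction with $\tau'>1/2$. Its stationary solution is ergodic and aperiodic. For almost every $V$, this solution is strongly mixing whenever it has a density.

**Example 6.15** Consider the skew tent map of [12],

$$\tau_0(x)=\begin{cases}3x,&0\le x<\frac13,\\[2pt]\frac32(1-x),&\frac13\le x\le1,\end{cases}$$

extended with period one, and let $\epsilon_i=\pm0.04$ with equal probabilities. The density $1_{[0,1]}*\nu$ is stationary. By Proposition 6.13, this solution is not strongly mixing, even up to a period.

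Now take $\eta$ so small that $\inf|\tau'|>1$. Ergodic stationary solutions with a density exist by Pelikan's theorem on random piecewise expanding maps [20], and their Pesin integrals are positive. By Theorems 3.4 and 3.5, for almost every $V$ all of them are strongly mixing up to a period. None of them is absolutely regular, because their transition laws have finite support.
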